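# The Price of Monotonicity in Doubly Robust Estimation of Longitudinal Win Probabilities with Black-Box Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A win probability cannot fall when treated patients do better, but its doubly robust estimates can. We study the cost of forbidding such reversals, under strong overlap and with fixed numbers of categories and visits. The propensity error is $n^{-\alpha}$, $0<\alpha\le1/2$. The outcome learner is a black box with predictions bounded away from 0 and 1, and its error from $j$ observations is $j^{-\gamma}$, $0<\gamma<1/2$. Both exponents are known, and $\alpha+\gamma>1/2$, so augmented weighting is efficient. If $2\alpha+\gamma>1$, we construct an efficient estimator that is exactly monotone in the outcomes and fits the learner $O(n)$ times. If $2\alpha+\gamma<1$, the best worst-case rate of a monotone estimator with polynomially many fits is $n^{-\alpha/(1-\gamma)}$, up to logarithms. Root-$n$ accuracy then requires $\exp\{\Omega(n^\nu)\}$ fits for an explicit $\nu>0$, which is optimal when $\alpha\le1/4$. For equal nuisance rates and polynomially many fits, the usual $n^{-1/4}$ threshold therefore becomes $n^{-1/3}$. With enough fits, a second monotone estimator is efficient throughout $\alpha+\gamma>1/2$. Both estimators return valid distributions, commute with merging adjacent categories, and respect absorbing death and discharge.

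**Keywords:** Causal inference; double robustness; longitudinal ordinal outcomes; lower bounds; monotonicity; win probability.

## 1 Introduction

An ordinal endpoint asks clinicians to agree only on which states are better than others. An analysis of such an endpoint should respect that agreement. If a chart review finds that a treated patient went home instead of remaining in hospital, the estimated benefit of treatment should not decrease. If patients only leave hospital between two visits, the estimated proportion discharged should not fall. The Mann–Whitney statistic and empirical proportions behave this way in every data set. This paper asks whether efficient adjustment for confounding can do the same.

Liu, Kudela, Gamalo and Kundu (2026) estimate visit-specific win probabilities by augmented inverse-probability weighting (AIPW) and by joint multinomial targeted maximum likelihood estimation (TMLE). They prove efficiency when both nuisance errors vanish and their product is $o_p(n^{-1/2})$. Their TMLE improves on AIPW by always returning valid category probabilities. Neither estimator is monotone in the outcomes (Section 2.2). We show how far their finite-sample guarantees can be strengthened while their efficiency conclusion is kept.

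Two lines of statistical work address related defects. Rearrangement and isotonic projection make an estimated curve monotone in its argument (Chernozhukov et al., 2010; Westling et al., 2020), but they do not make it monotone in the data. Nonnegative weights chosen without the outcomes do give monotone estimators, and they can be doubly robust for linear outcome models (Zhao and Percival, 2017). Regression adjustment, in contrast, can give an outcome negative weight (Chattopadhyay and Zubizarreta, 2023).

The closest results concern black-box access. Without order requirements, the product rate is optimal for related functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Lebeda et al. (2025) reduce the sensitivity of AIPW by fitting arbitrary learners to small subsamples. Exponential query bounds are known for privatizing an arbitrary statistic (Steinke and Steinke, 2025) and for making an arbitrary function monotone (Awasthi et al., 2015; Gergatsouli et al., 2020). These bounds do not settle our problem. A monotone statistic may have large sensitivity, and our analyst knows the estimand and may ignore the black box altogether.

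We make three contributions. First, we prove a lower bound for every monotone estimator in terms of the number of times it fits the outcome learner. Second, we match that bound up to logarithms for polynomially many fits. Third, we recover the full product rate by replacing the augmentation term with a penalized maximum, recentered by resampling treatment. This estimator matches the lower bound for large numbers of fits. To our knowledge, these are the first matching bounds for doubly robust estimation under monotonicity in the outcomes.

Section 2 defines the problem, Section 3 gives the lower bound, and Section 4 gives the estimators and thresholds. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Target estimands and order requirements

### 2.1 Estimands and nuisance learners

We observe $n$ independent copies of $\{X,A,Y(1),\ldots,Y(T)\}$, with $A\in\{0,1\}$ and $Y(t)\in\{1,\ldots,K\}$. Larger categories are better, and $K\ge2$ and $T$ are fixed. Write $\pi_a(x)=\mathbb P(A=a\mid X=x)$, $\pi=\pi_1$, and
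$$
Z_{tk}=I\{Y(t)>k\},\qquad q_{atk}(x)=\mathbb E(Z_{tk}\mid A=a,X=x),\qquad S_{at}(k)=\mathbb E\,q_{atk}(X).
$$
With $p_{at,k}=S_{at}(k-1)-S_{at}(k)$ and $W_{kl}=I(k>l)+\frac12I(k=l)$, the targets are
$$
\psi_t=\boldsymbol p_{1t}^\top W\boldsymbol p_{0t},\qquad \Psi_\omega=\sum_t\omega_t\psi_t,
$$
where the $\omega_t\ge0$ are prespecified and sum to one. Liu et al. (2026) give their causal interpretation. The efficient influence function of $S_{at}(k)$ is
$$
\chi_{atk}=\frac{I(A=a)}{\pi_a(X)}\{Z_{tk}-q_{atk}(X)\}+q_{atk}(X)-S_{at}(k).
$$
The chain rule gives the efficient influence function $\boldsymbol\phi$ of $\boldsymbol\psi=(\psi_1,\ldots,\psi_T)^\top$.

For simplicity, let $n=3m$ and use folds $I_1,I_2,I_3$ of size $m$, indexed modulo 3. Let $P_v$ and $P_n$ denote fold and sample averages, and let $\|\cdot\|_2$ be the $L_2(P_X)$ norm.

Fix $c\in(0,1/4]$. A *learner* maps any finite list of pairs $(x,z)$, with $z\in\{0,1\}$, to a function with values in $[c,1-c]$. This floor parallels the one that Liu et al. impose for TMLE. Arm $a$ has a learner $\mathcal L_a$.

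**Assumption 1 (Nuisance accuracy).** The values $c$, $C_0\ge1$, $\gamma\in(0,1/2)$ and $a_n\in[n^{-1/2},1]$ are known.

(i) *Propensity.* Both $\pi$ and its estimates $\widehat\pi^{(-v)}$ take values in $[c,1-c]$. Each estimate uses only covariates and treatments outside $I_v$, and $\mathbb E\|\widehat\pi^{(-v)}-\pi\|_2^2\le C_0a_n^2$.

(ii) *Learning curve.* For all $a,t$, $1\le k<K$ and $1\le j\le n$, the fit $\widehat q_j$ of $\mathcal L_a$ to $j$ independent draws of $(X,Z_{tk})$ from arm $a$ satisfies $\mathbb E\|\widehat q_j-q_{atk}\|_2^2\le C_0j^{-2\gamma}$.

An *instance* consists of a distribution, propensity estimators and learners satisfying Assumption 1. An *$N$-fit rule* receives the data, the propensity predictions and a random seed. It may call the learners at most $N$ times, adaptively, on real, altered or synthetic lists. It sees each fitted function in full, and its other computation is unrestricted.

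A rule has *remainder* $\epsilon_n$ if, uniformly over instances,
$$
\widehat{\boldsymbol\psi}-\boldsymbol\psi=P_n\boldsymbol\phi+O_p(\epsilon_n).
$$
It is *efficient* if the last term is uniformly $o_p(n^{-1/2})$. The weighted summary inherits either expansion. By the usual product-rate argument, cross-fitted AIPW applied to each $Z_{tk}$ uses a bounded number of fits and has remainder $a_nn^{-\gamma}$.

### 2.2 Monotone and coherent rules

An *improvement* of the data raises some outcomes of treated participants or lowers some outcomes of controls. A rule is *monotone* if no improvement decreases any $\widehat\psi_t$, whatever the learners, seed and other inputs. It is *$\Delta$-monotone* if no such decrease exceeds $\Delta$.

**Example 1 (A reversal).** Let $K=2$, and fit logistic outcome models linear in $x$. Give every fold four treated participants at $x=0$, four treated at $x=1$, two controls at $x=0$, and six controls at $x=3$. If half of each group succeeds, the estimated win probability is $1/2$.

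Now change one treated failure at $x=0$ to a success in each fold. The treated predictions at $x=0,1,3$ become $3/4,1/2,1/10$. Residuals sum to zero within each group, so AIPW and both targeting schemes of Liu et al. equal the plug-in estimator. The estimated treated success probability falls to $0.44375$, and the win probability falls to about $0.472$.

Our estimators have a stronger property than monotonicity. Let $\boldsymbol Z_{atk}$ collect the indicators $Z_{tk}$ in arm $a$. Call a rule *coherent* if it computes $\widehat\psi_t$ by substitution from
$$
\widehat S_{at}(k)=\Phi_a(\boldsymbol Z_{atk}),\qquad 1\le k<K, \tag{1}
$$
where $\Phi_a$ is coordinatewise nondecreasing with values in $[0,1]$. The function $\Phi_a$ may depend on every input except the outcomes, but not on $t$ or $k$.

**Proposition 1 (Coherence).**

(i) Consider a method that estimates an arm's distribution from one ordinal outcome in that arm, on a scale of any size. It always returns a probability vector and commutes with merging adjacent categories if and only if it has the form (1).

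(ii) Coherent rules are monotone.

(iii) Coherent estimates for an arm are the marginals of a single law on trajectories. Every implication $Y(t)>k\Rightarrow Y(t')>k'$, with $1\le k,k'<K$, that holds for all participants in the arm holds almost surely under that law.

The proof is in Appendix A. Part (iii) covers an absorbing lowest category, such as death, and an absorbing highest category, such as discharge. Part (i) is an ordinal counterpart of the marginalization property of McConway (1981). It identifies what is needed to combine the validity of TMLE with the invariance to merging of threshold-wise AIPW.

## 3 A lower bound for monotone estimation

For $N\ge1$, define
$$
\Lambda=2^{15}\log(4N),\qquad
b_N=\min\Big\{(a_n/\Lambda)^{\gamma/(1-\gamma)},\ \Lambda^{-\gamma/(1-2\gamma)}\Big\}.
$$

**Theorem 1 (Lower bound).** Let the covariate space be $[0,1]$, and put $\Delta=a_nb_N/96$. For every $n$, every visit $t$ and every $\Delta$-monotone $N$-fit rule, some instance satisfying Assumption 1 has
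$$
\mathbb P\{|\widehat\psi_t-\psi_t|\ge\Delta\}\ge1/3.
$$
The same bound holds for estimators of $\Psi_\omega$.

The proof is in Appendix B. The theorem replaces the outcome error $n^{-\gamma}$ in the product rate by $b_N$, which decreases only logarithmically in $N$. If $a_n$ is constant and $N$ is bounded, no monotone rule is uniformly consistent, although the outcome learner is consistent. Thus no change to the fluctuation model, and no projection or other post-processing, can make the estimators of Liu et al. monotone while keeping their double robustness uniformly over these instances.

The proof improves a small hidden subgroup of treated patients. The improved data look like a randomized trial with a smaller win probability. A monotone rule must then either overestimate in that trial or underestimate in the original population. Its only alternative is to make the learner reveal the confounder, and each attempt succeeds with exponentially small probability. The hidden signs follow Robins et al. (2009). An oracle that fails on corrupted inputs also appears in Steinke and Steinke (2025).

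## 4 Estimation

We describe $\Phi_1$; the control arm is handled symmetrically. Its argument $z$ is any binary outcome vector for the treated participants. Within fold $v$, write $\widehat\pi=\widehat\pi^{(-v)}$. Both estimators truncate $\frac13\sum_v\Phi^v(z)$ to $[0,1]$, where $\Phi^v$ is a weighted mean plus an augmentation.

Raising one outcome raises its weighted mean by at least $1/m$. It therefore suffices that one outcome can never move the augmentation by more than $1/m$. Put $n_0=\lfloor cm/2\rfloor$.

### 4.1 Augmentation by successive clipping

This construction uses subsample aggregation (Nissim et al., 2007) and iterated clipping (Biswas et al., 2020). Define
$$
r_l=a_n(\log n)^2\,2^{-l\gamma},\qquad B_l=\lfloor n_0/2^l\rfloor .
$$
Let $L$ be the largest nonnegative integer with $2^L\le n_0$ and $\sum_{l=0}^L2r_l/B_l\le1/m$. If there is none, set $L=-1$.

For each $l\le L$, form $B_l$ disjoint blocks of size $2^l$ from the first $n_0$ treated participants in $I_{v+1}$. Let $f_{lj}$ be the fit to block $j$. With $g=1-A/\widehat\pi(X)$ and $U_{-1}=0$, set
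$$
U_l=\frac1{B_l}\sum_{j=1}^{B_l}\operatorname{clip}\{P_v(gf_{lj});\,[U_{l-1}-r_l,U_{l-1}+r_l]\},
\qquad
\Phi^v(z)=P_v(Az/\widehat\pi)+U_L. \tag{2}
$$
If $I_{v+1}$ has fewer than $n_0$ treated participants, use $U_L=0$.

**Theorem 2 (Linearly many fits).** Rule (2) is coherent and uses at most $TKn$ fits. Under Assumption 1, it has remainder
$$
a_n\{n^{-\gamma}+(a_n\log^2n)^{\gamma/(1-\gamma)}\}.
$$

The proof is in Appendix C.

### 4.2 Augmentation by a recentered maximum

A *dictionary* is a finite family $\mathcal F$ of functions into $[0,1]$, with lengths $\ell(f)\ge0$ satisfying $\sum_fe^{-\ell(f)}\le1$, as in Barron and Cover (1991). The dictionary for fold $v$ may depend on the seed and on covariates and treatments in $I_{v+2}$.

Write $\langle g,f\rangle=P_v(gf)$, with associated norm $\|\cdot\|_v$. Call $g\in\mathbb R^{I_v}$ *balanced* if
$$
\langle g,f-f'\rangle\le\frac c{32}\|f-f'\|_v^2+\frac{4\{\ell(f)+\ell(f')+\log n\}}{c^3m}
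\quad\text{for all }f,f'\in\mathcal F. \tag{3}
$$
Among $w\in[1,1/c]^{I_v}$ for which $1-Aw$ is balanced, let $\widehat w$ be nearest to $1/\widehat\pi$ in $\|\cdot\|_v$. If none exists, set $\widehat w=1/\widehat\pi$. These weights use no outcomes. Balancing over a class of regression errors follows Hirshberg and Wager (2021).

Next, define
$$
\Gamma(g;z)=\max_{f\in\mathcal F}\Big[\langle g,f\rangle-\tfrac12P_{v+1}\{A(z-f)^2\}-(4+4c^{-3})\ell(f)/m\Big].
$$
Let $\mathbb E^*$ average over independent $A_i^*\sim\operatorname{Bernoulli}\{\widehat\pi(X_i)\}$, $i\in I_v$. The fold estimator is
$$
\Phi^v(z)=P_v(A\widehat wz)+\Gamma(1-A\widehat w;z)-\mathbb E^*\Gamma(1-A^*/\widehat\pi;z). \tag{4}
$$

One outcome can change the maximizing function completely, but it changes the maximum by at most $1/(2m)$. Taking a maximum overfits the treatment assignments, which creates a bias of the order of the squared outcome error. The last term of (4) removes that bias up to the product of the two nuisance errors.

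**Theorem 3 (Product rate with a dictionary).** Rule (4) is coherent. Suppose that Assumption 1(i) holds and that the $S_{at}(k)$, $1\le k<K$, are bounded away from 0 and 1. Suppose also that, for each $a,t,k,v$, the dictionary contains a function $f^\circ$, chosen independently of $I_v\cup I_{v+1}$, with
$$
\|f^\circ-q_{atk}\|_2=O_p(\beta_n),\qquad \ell(f^\circ)=O_p(n\rho_n^2),\qquad
\beta_n^2+\frac{\log n}{n}\le\rho_n^2=O(1).
$$
Then the rule has remainder
$$
a_n(\beta_n+n^{-1/2})+\rho_n\min(a_n,\rho_n)=O(a_n\rho_n).
$$

Here $\rho_n$ is the usual error bound for penalized least squares over the dictionary. The rule is consistent if either $a_n\to0$ or $\rho_n\to0$, and efficient if $a_n\rho_n=o(n^{-1/2})$. It does not use these rates as inputs.

A black box can supply the dictionary. Fix $1\le s\le n_0$, and let $x_1,\ldots,x_s$ be the covariates of the first $s$ treated participants in $I_{v+2}$. For $j=1,\ldots,s$, fit the learner to the preceding synthetic pairs and draw a label for $x_j$ from its prediction. Then fit it to all $s$ synthetic pairs.

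Repeat this independently to obtain $f_1,\ldots,f_D$, and set $\ell(f_j)=\log\{j(j+1)\}$. If the fold has too few treated participants, use the single function $1/2$. The learner never sees an observed outcome.

**Theorem 4 (Product rate with a black box).** Suppose that Assumption 1 holds. With this dictionary, rule (4) is coherent and, for large $n$, uses at most $nD$ fits. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, if $\log D\ge C_\varepsilon s^{1-2\gamma}$ and $n$ is large, every instance satisfies
$$
\mathbb P\big\{\|\widehat{\boldsymbol\psi}-\boldsymbol\psi-P_n\boldsymbol\phi\|>C_\varepsilon a_ns^{-\gamma}\big\}\le\varepsilon.
$$

Both theorems are proved in Appendix D. Taking $s=n_0$ recovers the AIPW remainder. The proof of Theorem 4 uses the link between sequential prediction and divergence exploited by Yang and Barron (1999).

### 4.3 Thresholds for consistency and efficiency

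Take the covariate space to be $[0,1]$. Let $R_n(N)$ be the infimum of those $r$ for which some monotone $N$-fit rule has $\mathbb P(\max_t|\widehat\psi_t-\psi_t|\ge r)<1/3$ in every instance.

**Corollary 1 (Thresholds).** In (i)–(iii), let $a_n=n^{-\alpha}$, with $0<\alpha\le1/2$ and $\alpha+\gamma>1/2$.

(i) An efficient coherent rule exists. If $2\alpha+\gamma>1$, one exists with $O(n)$ fits.

(ii) If $2\alpha+\gamma<1$, then $R_n(n^C)=n^{-\alpha/(1-\gamma)}$ up to powers of $\log n$, for every fixed $C>1$. Every uniformly root-$n$ consistent monotone rule has $\log N\gtrsim n^\nu$, where
$$
\nu=\frac{1-2\alpha}{2\gamma}-\max\Big(\frac12,\,1-2\alpha\Big)>0.
$$

(iii) If $\alpha\le1/4$, an efficient coherent $N$-fit rule exists whenever $n^{-\nu}\log N\to\infty$.

(iv) If $a_n=1$, which permits an incorrect propensity model, then
$$
R_n(N)\asymp(\log N)^{-\gamma/(1-2\gamma)}\qquad\text{for }n^2\le N\le\exp(n^{1-2\gamma}).
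$$

The proof is in Appendix E. For example, suppose that both nuisance errors are $n^{-0.3}$. AIPW is then efficient, while the best monotone rule with polynomially many fits has rate $n^{-3/7}$, up to logarithms.

## 5 Discussion

Valid category probabilities cost little, as joint multinomial targeting shows. Also requiring invariance to merging adjacent categories forces monotonicity, and monotonicity changes what can be done with a black-box learner. In the region $2\alpha+\gamma<1<2\alpha+2\gamma$, efficient monotone estimation is possible, but not with polynomially many fits.

The lower bound is a worst-case statement, and its learner is deliberately fragile. It does not exclude inexpensive monotone estimators that exploit the structure of a particular learner. Theorem 3 gives one route, through optimization over an explicit function class. Our constants are conservative, and we have not studied numerical performance.

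Several questions remain open. For $\alpha>1/4$ and $2\alpha+\gamma<1$, we have not shown that $\nu$ is optimal. We also leave open the boundary $2\alpha+\gamma=1$, adaptation of the black-box rules to unknown exponents, and monotonicity of confidence limits.

# Appendices

Throughout, $C$ denotes a constant depending only on $c,C_0,\gamma,K,T$.

## A Coherence and expansion of the trajectory

### A.1 Proof of Proposition 1

A method of the form (1) gives a nonincreasing sequence $\widehat S(k)$ in $[0,1]$, and hence a probability vector. Merging adjacent categories deletes a threshold and leaves the other indicators unchanged.

Conversely, let $\Phi(z)$ be the method's estimated success probability for a binary outcome $z$. Merging down to two categories gives (1). If $z\le z'$, the three-category outcome $1+z+z'$ has estimated middle probability $\Phi(z')-\Phi(z)$, which must be nonnegative. This proves (i).

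Take independent uniform variables $\xi_0,\xi_1$, and set
$$
\widetilde Y_a(t)=1+\sum_{k=1}^{K-1}I\{\xi_a\le\Phi_a(\boldsymbol Z_{atk})\}.
$$
Then $\widetilde Y_a(t)>k$ exactly when $\xi_a\le\Phi_a(\boldsymbol Z_{atk})$, so this trajectory has the estimated marginals. An implication that holds for all participants gives $\boldsymbol Z_{atk}\le\boldsymbol Z_{at'k'}$, and monotonicity of $\Phi_a$ proves (iii). Finally, $\widehat\psi_t=\mathbb E_\xi W_{\widetilde Y_1(t),\widetilde Y_0(t)}$. The score $W_{kl}$ is nondecreasing in $k$ and nonincreasing in $l$, which proves (ii). $\square$

### A.2 From thresholds to win probabilities

Fix a treated-arm threshold, and abbreviate $Z=Z_{tk}$ and $q=q_{1tk}$. To establish a remainder $\epsilon_n\ge1/n$, it suffices to prove for each fold that
$$
\Phi^v=P_v\{q+A(Z-q)/\pi\}+O_p(\epsilon_n), \tag{5}
$$
together with the symmetric statement for controls.

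Indeed, the leading terms average to $S_{at}(k)+P_n\chi_{atk}$. The $S_{at}(k)$ are bounded away from 0 and 1 for large $n$, either by hypothesis or by Assumption 1(ii) and the prediction floor. The averaged leading term therefore lies in $[0,1]$ with probability tending to one, and truncation cannot then increase the distance from it. The bilinear win-probability map is Lipschitz on bounded sets. At the leading terms, it equals $\psi_t+P_n\phi_t+O_p(1/n)$.

## B Proof of Theorem 1

Put $b=b_N$, $s=b^{-1/\gamma}$, $h=a_n/4$, $\tau=b/4$ and $u=\tau\min(h,\tau)/2048$. Then $h,\tau\le1/4$. The definition of $b_N$ gives $sb\min(a_n,b)\ge\Lambda$, so
$$
su\ge\log(4N)>1. \tag{6}
$$

In every distribution below, $X$ is uniform and $Y(t)=1+(K-1)Z$ at all visits, for a binary $Z$. Control outcomes are independent fair coins. The control learner and the propensity estimators always return $1/2$. If $q$ is the treated regression, all targets equal $1/2+\{\mathbb Eq(X)-1/2\}/2$. Write $\widehat\psi$ for the estimator under consideration.

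**Step 1: The populations.** Let
$$
\eta=\frac{h\tau}{1/2+2h\tau},\qquad q_0=\frac12-h\tau.
$$
Note that $\eta\ge h\tau$ and $q_0\ge7/16$. Under the distribution $Q$, let $\pi\equiv1/2$ and $q\equiv q_0$. Its target is $1/2-3\Delta$. Together with the treated learner $\mathcal L^0$ that always returns $q_0$, it forms an instance.

Divide $[0,1]$ into an even number $M$ of equal cells. A labeling $\sigma$ gives each cell a sign $\lambda\in\{-1,1\}$ and a mark $\zeta\in\{0,1\}$. Exactly $M/2$ cells have each sign, and exactly $\lceil\eta M/2\rceil$ cells of each sign are marked. Define $P_\sigma$ by
$$
\pi=\tfrac12-h\lambda,\qquad q_\sigma=\tfrac12+\tau\lambda.
$$
Its target is $1/2$, and Assumption 1(i) holds. Direct calculation gives $\mathbb P(Z=0\mid A=1)=1/2+2h\tau$ and
$$
\theta:=\mathbb P(\lambda=-1\mid A=1,Z=0)
=\frac12+h+\frac{\tau(1-4h^2)}{1+4h\tau}\ge\frac12+h+\frac\tau2. \tag{7}
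$$
Below, $o(1)$ refers to $M\to\infty$ with everything else fixed.

**Step 2: The learner.** Given a list, consider its $r$ entries with label zero. Say that the list *passes* if it has length at most $n$ and the following conditions hold:

(a) $r\ge s/4$, and these entries lie in distinct cells;

(b) at least a fraction $\theta-\tau/32$ of them have sign $-1$;

(c) at least a fraction $\eta/2$ of them are marked.

The learner $\mathcal L^\sigma$ returns $q_\sigma$ on a passing list and $q_0$ otherwise. In the latter case, its squared error under $P_\sigma$ is $\tau^2(1+h^2)\le s^{-2\gamma}/8$. This verifies Assumption 1(ii) for $j\le s$.

For $s<j\le n$, take $j$ treated draws from $P_\sigma$. Hoeffding's inequality gives $\mathbb P(r<j/4)\le e^{-j/8}$. Given $r$, condition (b) fails with probability at most $e^{-r\tau^2/512}$. By Chernoff's bound, (c) fails with probability at most $e^{-r\eta/8}$. Two draws share a cell with probability $o(1)$, uniformly in $\sigma$.

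For large $M$, the list therefore fails with probability at most $4e^{-ju}$. By (6), the mean squared error is at most
$$
s^{-2\gamma}e^{-j/s}\le s^{-2\gamma}(s/j)\le j^{-2\gamma}.
$$
Thus every $(P_\sigma,\mathcal L^\sigma)$ is an instance.

**Step 3: The improved data.** Draw $\sigma$ uniformly, and draw data $\mathcal D$ from $P_\sigma$. Form $\mathcal D'$ by replacing each treated outcome with $Z'=\max\{Z,\zeta(X)\}$. This is an improvement.

Run the rule on $\mathcal D'$ with $\mathcal L^0$, and check whether each submitted list would pass. This experiment inspects the labels of at most $n(N+1)$ cells. Each new label is sampled without replacement from the remaining labels. At a cost of $o(1)$ in total variation, we may therefore treat all signs and marks as independent, with fair signs and mark probability $\eta$. We may also assume that the participants occupy distinct cells.

In this limiting experiment, the treatments and improved outcomes are independent across participants and independent of the covariates. Moreover, $\mathbb P(A=1)=1/2$ and
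$$
\mathbb P(Z'=0\mid A=1)=(1-\eta)(1/2+2h\tau)=1-q_0.
$$
Hence the law of $\mathcal D'$ is within $o(1)$ of $Q^n$ in total variation.

**Step 4: Submitted lists rarely pass.** Condition on $\mathcal D'$ and the seed. The submitted lists are now fixed, and labels in different cells are independent.

Call a cell *clean* if it contains a treated participant with $Z'=0$. A clean cell is unmarked, and it has sign $-1$ with probability $\theta$. Every other cell satisfies
$$
\mathbb P(\lambda=-1\mid\mathcal D')\le1/2+h,\qquad \mathbb P(\zeta=1\mid\mathcal D')\le3\eta. \tag{8}
$$
For an empty cell, these probabilities are $1/2$ and $\eta$. For a control's cell, they are $1/2-h$ and $\eta$. For a treated success, the first is at most $\mathbb P(\lambda=-1\mid A=1)=1/2+h$, because success is more likely under sign $+1$. The second is $\eta/q_0\le3\eta$.

Consider a list of length at most $n$ that satisfies (a). There are two cases.

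- At least $r/8$ of its zero-labeled entries lie outside clean cells. By (7) and (8), the expected fraction with sign $-1$ is at most $\theta-\tau/16$. Hoeffding's inequality bounds the probability of (b) by $e^{-r\tau^2/512}$.
- Fewer than $r/8$ lie outside clean cells. The expected number marked is then at most $3\eta r/8$, while (c) requires $4/3$ times that number. Chernoff's bound gives probability at most $e^{-r\eta/72}$.

Since $r\ge s/4$, both bounds are at most $e^{-su}\le1/(4N)$. Thus no submitted list passes, with probability at least $3/4-o(1)$. On that event, induction over the calls shows that the runs with $\mathcal L^0$ and $\mathcal L^\sigma$ coincide:
$$
\widehat\psi(\mathcal D';\mathcal L^\sigma)=\widehat\psi(\mathcal D';\mathcal L^0).
$$

**Step 5: Monotonicity.** If the conclusion holds at $(Q,\mathcal L^0)$, we are done. Otherwise, Step 3 gives $\widehat\psi(\mathcal D';\mathcal L^0)<1/2-2\Delta$ with probability at least $2/3-o(1)$. Step 4 and $\Delta$-monotonicity then give
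$$
\widehat\psi(\mathcal D;\mathcal L^\sigma)\le\widehat\psi(\mathcal D';\mathcal L^\sigma)+\Delta<\tfrac12-\Delta
$$
with probability at least $5/12-o(1)$. For large $M$, some $\sigma$ makes this probability exceed $1/3$. The target under $P_\sigma$ is $1/2$, which completes the proof. $\square$

## C Proof of Theorem 2

**Step 1: Coherence and cost.** Clipping to an interval is 1-Lipschitz in the interval's center. One outcome belongs to at most one block at each level. Its effect on $U_l$ is therefore at most its effect on $U_{l-1}$ plus $2r_l/B_l$, and its effect on $U_L$ is at most $1/m$.

Raising a treated outcome in $I_v$ raises $\Phi^v$ by at least $1/m$. The only other term affected is $\Phi^{v-1}$, which changes by at most $1/m$. This proves coherence.

Each arm, fold, visit and threshold uses $\sum_lB_l\le2n_0$ fits. The total is at most $12TKn_0\le TKn$.

**Step 2: Accuracy of the blocks.** With probability at least $1-e^{-cm/8}$, the fold $I_{v+1}$ contains at least $n_0$ treated participants. Restrict the following expectations to that event. Given the treatments, each block consists of independent draws from the treated arm.

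Let $d$ be a function determined by the data outside $I_v$. Bounding the conditional mean and variance gives
$$
\mathbb E\{|P_v(gd)|\mid\text{data outside }I_v\}
\le c^{-1}(\|\widehat\pi-\pi\|_2+m^{-1/2})\|d\|_2.
$$
Put $\mu=P_v(gq)$, $e_{-1}=|\mu|$ and $e_l=B_l^{-1}\sum_j|P_v(gf_{lj})-\mu|$. Cauchy–Schwarz and Assumption 1 give $\mathbb Ee_l\le Ca_n2^{-l\gamma}$ for $l\ge-1$.

**Step 3: Clipping.** By Markov's inequality, $e_{l-1}\le r_l$ for all $0\le l\le L$, except with probability at most $C(L+1)/\log^2n=o(1)$. On this event, $|U_l-\mu|\le e_l$ for every $l$. Indeed, if this holds at level $l-1$, the next clipping interval contains $\mu$, so clipping moves no block value away from $\mu$. Consequently,
$$
U_L-\mu=O_p(a_n2^{-L\gamma}).
$$

By maximality of $L$, either $2^{L+1}>n_0$ or
$$
\frac1m<\sum_{l\le L+1}\frac{2r_l}{B_l}\le\frac{Ca_n(\log n)^2\,2^{L(1-\gamma)}}n .
$$
Hence $2^{-L\gamma}\le C\{n^{-\gamma}+(a_n\log^2n)^{\gamma/(1-\gamma)}\}$. Finally,
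$$
P_v(AZ/\widehat\pi)+\mu=P_v\{q+A(Z-q)/\widehat\pi\}.
$$
Replacing $\widehat\pi$ by $\pi$ changes this by a conditionally centered term of order $O_p(a_nn^{-1/2})$. This proves (5) with the stated remainder. $\square$

## D Proofs of Theorems 3 and 4

We use Talagrand's convex concentration inequality (Ledoux, 2001, Chapter 4). If $G$ is convex and $\kappa$-Lipschitz on $[0,1]^m$ in the Euclidean norm, and its arguments are independent, then
$$
\mathbb P(|G-\operatorname{med}G|\ge x)\le4e^{-x^2/(4\kappa^2)}.
$$
Integrating this bound gives, for an absolute constant $C$,
$$
\mathbb E\exp\{(G-\mathbb EG)^2/(C\kappa^2)\}\le2. \tag{9}
$$
We also use the entropy inequality $\mathbb E_PF\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^F$. For Bernoulli laws with $p'\in[c,1-c]$, we have $\operatorname{KL}(p\|p')\le2(p-p')^2/c$.

### D.1 Proof of Theorem 3

**Step 1: Coherence.** The weights and dictionaries use no outcomes. Raising a treated outcome in $I_v$ raises $\Phi^v$ by $\widehat w_i/m\ge1/m$. In $\Phi^{v-1}$, it changes the objective of each candidate $f$ by at most $1/(2m)$. Each of the two $\Gamma$ terms therefore changes by at most $1/(2m)$, and the sum over folds cannot decrease.

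For the remaining steps, fix $v$ and condition on the dictionary and $f^\circ$.

**Step 2: Quadratic growth of the loss.** Let $\delta_f=A\{(Z-f)^2-(Z-q)^2\}$ and $\mu_f=\mathbb E\{\pi(f-q)^2\}$. Then $|\delta_f|\le1$, $\mathbb E\delta_f=\mu_f$ and $\mathbb E\delta_f^2\le4\mu_f$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain
$$
\mathbb Ee^{-\delta_f/8}\le e^{-\mu_f/16},\qquad \mathbb Ee^{c(f-q)^2/32}\le e^{\mu_f/16}.
$$
The two folds are independent and of equal size, so
$$
\mathbb E\exp\Big[m\Big\{\frac c{32}\|f-q\|_v^2-\frac18P_{v+1}\delta_f\Big\}\Big]\le1.
$$
Apply Markov's inequality and sum with weights $e^{-\ell(f)}$. With probability at least $1-1/n$, every $f$ satisfies
$$
\tfrac12P_{v+1}\delta_f\ge\frac c8\|f-q\|_v^2-\frac{4\{\ell(f)+\log n\}}m. \tag{10}
$$
Define
$$
R(f)=\tfrac12P_{v+1}(\delta_f-\delta_{f^\circ})+(4+4c^{-3})\frac{\ell(f)-\ell(f^\circ)}m,
$$
$$
B=\frac c8\|f^\circ-q\|_v^2+\tfrac12|P_{v+1}\delta_{f^\circ}|+(4+8c^{-3})\frac{\ell(f^\circ)+\log n}m.
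$$
The moment bounds give $P_{v+1}\delta_{f^\circ}=O_p(\beta_n^2+\beta_nn^{-1/2})$, so $B=O_p(\rho_n^2)$. Since $\|f-q\|_v^2\ge\frac12\|f-f^\circ\|_v^2-\|f^\circ-q\|_v^2$, inequality (10) implies
$$
R(f)\ge\frac c{16}\|f-f^\circ\|_v^2+\frac{4\{\ell(f)+\ell(f^\circ)+\log n\}}{c^3m}-B. \tag{11}
$$

Let $\mathcal G$ be generated by the seed, the dictionary, $f^\circ$, the data outside $I_v$, and the covariates in $I_v$. The quantities $R$, $B$, $\widehat\pi$ and the event (10) are $\mathcal G$-measurable. We work on that event.

**Step 3: Balance.** Given $\mathcal G$, the coordinates of $g^0=1-A/\pi$ are independent and centered, with ranges of length at most $1/c$. Hoeffding's lemma gives, for $d=f-f'$,
$$
\mathbb E\Big(\exp\Big[\frac{c^3m}4\Big\{\langle g^0,d\rangle-\frac c{32}\|d\|_v^2\Big\}\Big]\,\Big|\,\mathcal G\Big)\le1.
$$
A weighted union bound shows that $g^0$ is balanced with conditional probability at least $1-1/n$. The same holds for $g^*=1-A^*/\widehat\pi$.

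Put $\widehat a=\|\widehat\pi-\pi\|_v=O_p(a_n)$ and $\widehat g=1-A\widehat w$. When $g^0$ is balanced, $1/\pi$ is a feasible weight vector. Then $\widehat g$ is balanced, and
$$
\|\widehat w-1/\widehat\pi\|_v\le\widehat a/c^2,\qquad \|\widehat w-1/\pi\|_v\le2\widehat a/c^2. \tag{12}
$$

**Step 4: Localization.** Let
$$
\overline H(g)=\max_f\{\langle g,f-f^\circ\rangle-R(f)\}.
$$
Let $H(g)$ be the same maximum restricted to $\|f-f^\circ\|_v\le r$, where $r=(32B/c)^{1/2}=O_p(\rho_n)$. The function $H$ is $\mathcal G$-measurable, convex and $r$-Lipschitz in $\|\cdot\|_v$.

If $g$ is balanced, (3) and (11) bound the objective by $B-\frac c{32}\|f-f^\circ\|_v^2$. The objective equals zero at $f^\circ$. Hence
$$
0\le H(g)=\overline H(g)\le B\qquad\text{for balanced }g. \tag{13}
$$
For any $g$ with coordinates bounded by $1/c$, (11) gives $0\le H(g)\le\overline H(g)\le B+1/c$. It follows that $\mathbb E^*\overline H(g^*)-\mathbb E^*H(g^*)=O_p(1/n)$.

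Now $\Gamma(g;Z)$ equals $\overline H(g)+\langle g,f^\circ\rangle$ plus a term free of $g$, and $\mathbb E^*g^*=0$. Therefore
$$
\Phi^v=P_v(A\widehat wZ)+\langle\widehat g,f^\circ\rangle+\mathcal E+O_p(1/n),
\qquad \mathcal E=H(\widehat g)-\mathbb E^*H(g^*). \tag{14}
$$
The preceding bounds also give $\mathcal E=O_p(\rho_n^2)$.

**Step 5: The effect of recentering.** The function $G(y)=H(1-y/\widehat\pi)$ is convex on $[0,1]^{I_v}$, with Euclidean Lipschitz constant $r/(c\sqrt m)$. Given $\mathcal G$, the divergence of the law of $(A_i)_{i\in I_v}$ from that of $(A_i^*)_{i\in I_v}$ is at most $2m\widehat a^2/c$. Apply (9) under the resampling law, and then apply the entropy inequality. This gives
$$
\mathbb E\big[\{G(A)-\mathbb E^*G(A^*)\}^2\mid\mathcal G\big]\le Cr^2(\widehat a^2+1/m).
$$
By (12), $|H(\widehat g)-G(A)|\le r\widehat a/c^2$. Since $a_n\ge n^{-1/2}$, we obtain $\mathcal E=O_p(a_n\rho_n)$. Together with Step 4,
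$$
\mathcal E=O_p\{\rho_n\min(a_n,\rho_n)\}.
$$

**Step 6: The leading term.** The first two terms of (14) equal
$$
P_v\{q+A(Z-q)/\pi\}+P_v\{A(\widehat w-1/\pi)(Z-q)\}+\langle\widehat g,f^\circ-q\rangle.
$$
Given the seed and all covariates and treatments, the middle term is centered. By (12), it is $O_p(a_nn^{-1/2})$.

In the last term, $\langle g^0,f^\circ-q\rangle$ is centered given $\mathcal G$ and is $O_p(\beta_nn^{-1/2})$. By (12) and Cauchy–Schwarz, replacing $g^0$ by $\widehat g$ adds $O_p(a_n\beta_n)$. This proves (5) with the stated remainder. $\square$

### D.2 Proof of Theorem 4

Coherence follows from Theorem 3. Two arms and three folds require at most $6(s+1)D$ fits, which is at most $nD$ for large $n$. As in Appendix C, every fold has enough participants in each arm with probability tending to one.

Fix a treated-arm threshold, and condition on $x_1,\ldots,x_s$. Let $P_x$ be the law of independent labels with success probabilities $q(x_j)$. Let $\widetilde P_x$ be the law of the synthetic labels, and put $\mathcal K=\operatorname{KL}(P_x\|\widetilde P_x)$.

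By the chain rule, $\mathcal K$ is the sum of the expected divergences between $q(x_j)$ and the prediction fitted to the preceding $j-1$ labels drawn from $P_x$. The treated covariate law has density at most $1/c$ relative to $P_X$. Averaging over the covariates and using Assumption 1(ii) gives
$$
\mathbb E\mathcal K\le\frac2{c^2}\Big(1+C_0\sum_{1\le j<s}j^{-2\gamma}\Big)\le Cs^{1-2\gamma}.
$$

Call a label vector *good* if its final fit has squared $L_2(P_X)$ error at most twice the mean squared error under $P_x$. The good set $E$ has $P_x(E)\ge1/2$. The data-processing inequality gives
$$
\mathcal K\ge P_x(E)\log\{1/\widetilde P_x(E)\}-\log2,
\qquad\text{so}\qquad \widetilde P_x(E)\ge\tfrac14e^{-2\mathcal K}.
$$

Continue the independent simulations indefinitely, and let $J$ be the first good one. Given the covariates, $J$ is geometric. Jensen's inequality gives $\mathbb E\log J\le2\,\mathbb E\mathcal K+\log4$. Consequently,
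$$
\ell(f_J)=O_p(s^{1-2\gamma}),\qquad
\|f_J-q\|_2=O_p(s^{-\gamma}),\qquad
\mathbb P(J>D)\le\frac{Cs^{1-2\gamma}}{\log D}.
$$

The index $J$ is independent of $I_v\cup I_{v+1}$. On $\{J\le D\}$, apply Appendix D.1 with $f^\circ=f_J$, $\beta_n=s^{-\gamma}$ and $\rho_n=Cs^{-\gamma}$. These choices are admissible because $s\le n$ and $\gamma<1/2$. The remainder on this event is $O_p(a_ns^{-\gamma})$, uniformly in $D$. A union bound over the finitely many arms, folds, visits and thresholds completes the proof. $\square$

## E Proof of Corollary 1

(i) In Theorem 4, take $s=n_0$ and let $n^{2\gamma-1}\log D\to\infty$. The remainder is $n^{-\alpha-\gamma}=o(n^{-1/2})$. If $2\alpha+\gamma>1$, then $\alpha/(1-\gamma)>1/2$, so the remainder in Theorem 2 is also $o(n^{-1/2})$.

(ii) For $N=n^C$, we have $\Lambda\asymp\log n$, and the first term defining $b_N$ is eventually the smaller. Theorems 1 and 2 give
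$$
n^{-\alpha/(1-\gamma)}(\log n)^{-\gamma/(1-\gamma)}
\lesssim R_n(n^C)\lesssim
n^{-\alpha/(1-\gamma)}(\log n)^{2\gamma/(1-\gamma)}.
$$
For general $N$, the definition of $b_N$ is equivalent to
$$
\Lambda=\min\{a_nb_N^{\,1-1/\gamma},\ b_N^{\,2-1/\gamma}\}.
$$
Both exponents are negative. By Theorem 1, uniform root-$n$ consistency requires $b_N=O(n^{\alpha-1/2})$, and substitution gives $\Lambda\gtrsim n^\nu$. For $\alpha\le1/4$, we have $\nu=(1-2\alpha)(1-2\gamma)/(2\gamma)>0$. For $\alpha>1/4$, we have $\nu=(1-2\alpha-\gamma)/(2\gamma)>0$.

(iii) Let $s_*=n^{(1-2\alpha)/(2\gamma)}$. Then $s_*=o(n)$, $s_*^{1-2\gamma}=n^\nu$ and $a_ns_*^{-\gamma}=n^{-1/2}$. Take $D=\lfloor N/n\rfloor$. Let $s/s_*\to\infty$ slowly enough that $s\le n_0$ and $s^{2\gamma-1}\log D\to\infty$. Theorem 4 then gives efficiency.

(iv) When $a_n=1$, we have $b_N=\Lambda^{-\gamma/(1-2\gamma)}$, which gives the lower bound. For the upper bound, apply Theorem 4 with $\varepsilon=1/6$, $D=\lfloor N/n\rfloor$ and
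$$
s=\min\big\{n_0,\ \lfloor(\log D/C_\varepsilon)^{1/(1-2\gamma)}\rfloor\big\}\asymp(\log N)^{1/(1-2\gamma)}.
$$
The remaining term $P_n\boldsymbol\phi=O_p(n^{-1/2})$ is negligible relative to $s^{-\gamma}$. $\square$
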